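# Maximizing quadratic programs: a proof by reflection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Charikar and Wirth proved that truncated Gaussian rounding of a semidefinite relaxation gives, in expectation, an $\Omega(1/\log n)$ approximation to the maximum of $x^TAx$ over $x\in\{-1,1\}^n$, for every real matrix $A$ with zero diagonal. We give a shorter proof, for the same algorithm with the same threshold. We reflect the second-moment matrix of the truncated vector through the optimal semidefinite solution and observe that the result is almost feasible. The theorem then follows from optimality and a one-line tail estimate for a single Normal variable.

## 1. Introduction

This paper concerns the problem MAXQP. The input is a real $n\times n$ matrix $A$, where $n\ge2$ and every $a_{ii}$ is zero, and the task is to maximize

$$x^TAx,\qquad x\in\{-1,1\}^n. \tag{1}$$

The matrix need not be symmetric, and its entries may have either sign. Writing $A\bullet X=\sum_{i,j}a_{ij}X_{ij}$, the usual relaxation is

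$$\max\ A\bullet X\quad\text{s.t.}\quad X\succeq0,\quad X_{ii}=1\ \text{ for all } i. \tag{2}$$

Call the two optima $\mathsf{OPT_{QP}}$ and $\mathsf{OPT_{SDP}}$. The matrices $xx^T$ and $I$ are feasible for (2), so $\mathsf{OPT_{SDP}}\ge\mathsf{OPT_{QP}}$ and $\mathsf{OPT_{SDP}}\ge0$. All logarithms are natural.

Charikar and Wirth [3] round (2) by projecting onto a Gaussian vector, truncating the projections, and using the results as biases for independent signs. This is a member of the RPR² family of Feige and Langberg [4]. The main theorem of [3] says that the expected value of the output is $\Omega(1/\log n)$ times $\mathsf{OPT_{QP}}$. The difficulty is to control the loss from truncation, since the terms of the objective can cancel.

We know of two ways in which this has been done. The original proof, also presented in [10, Section 6.3], works term by term. It estimates the error for each pair $ij$ with a two-dimensional Gaussian integral. It then uses a random matching to compare $\sum_{i,j}|a_{ij}|$ with the optimum.

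The second way is due to Alon, Makarychev, Makarychev and Naor [1], who treat general graphs; see also [5, Chapter 10] and the compact version of Wu and Yang [11, proof of Lemma 3.3]. It is the closest to ours. The error is expanded into bilinear terms, which are bounded by polarization in terms of both the maximum and the minimum of the relaxation. A tensor product with a vector coloring then bounds the minimum in terms of the maximum. We borrow from this argument the idea of charging the truncation error to the relaxation itself. That idea comes from the truncation proof of Grothendieck's inequality, as used by Alon and Naor [2].

There are also short proofs of related statements. Nemirovski, Roos and Terlaky [8] and Megretski [7] obtained logarithmic bounds on the integrality gap before [3]. The rounding in [8] diagonalizes the objective, draws random signs, and rescales the whole vector using a tail bound and a union bound. Hazan and Kale [6] give a short analysis of an algorithm for general positive semidefinite constraints. For the gap alone, it suffices to take expectations in $g^TAg\le\|g\|_\infty^2\,\mathsf{OPT_{QP}}$, where $g$ is a centered Gaussian whose covariance solves (2). These results do not bound the expected value of the Charikar–Wirth algorithm.

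### 1.1. Our results

We prove the main theorem of [3], with its algorithm and its threshold $T=\sqrt{4\log n}$ unchanged, by exhibiting one feasible solution of (2).

Let $X$ be the optimal solution, and let $F$ be the second-moment matrix of the truncated projections. If the value of $F$ were far below the optimum, then the value of its reflection $2X-F$ would be far above the optimum. This cannot happen, because adding a small multiple of $I$ makes $2X-F$ positive semidefinite with diagonal close to $1$. To check this we need only $(a-b)^2\le2a^2+2b^2$ and the Cauchy–Schwarz inequality.

Both earlier arguments first bound the error by an auxiliary quantity, either $\sum|a_{ij}|$ or the range of the relaxation. Each then needs a separate construction to compare that quantity with the optimum. Our proof has no auxiliary quantity, and so needs no pairwise error estimate, matching, polarization or tensor product. The cross terms between the projections and their truncation errors are never estimated. Rietz [9] removed such terms by Gaussian orthogonality; here the reflection cancels them. We have not found this use of reflection in the literature.

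The resulting bound is also slightly better. The factor $\frac1{4\log n}-\frac8n$ in [3] becomes $\frac1{4\log n}-\frac1{n\log n}$.

### 1.2. Organization

Section 2 contains the algorithm and the entire proof, which uses none of the results cited above. Section 3 has remarks on thresholds, numerical precision and MAXCUT. Section 4 closes with a question.

## 2. Maximizing quadratic programs

Here is the algorithm of [3], for a threshold $T>0$. The vectors called $z$ and $y$ there are our $g/T$ and $f/T$.

**ApproxMaxQP**

1. Find unit vectors $v_1,\dots,v_n\in\mathbb R^n$ whose Gram matrix $X$ is optimal for (2).
2. Draw a standard Gaussian vector $r\in\mathbb R^n$ and put $g_i=v_i\cdot r$.
3. Let $f_i$ be the point of $[-T,T]$ nearest to $g_i$.
4. Independently for each $i$, choose $x_i\in\{-1,1\}$ with mean $f_i/T$.

**Theorem 1** *Let $A$ be a real $n\times n$ matrix with zero diagonal, $n\ge2$, and let $T=\sqrt{4\log n}$. The output of* ApproxMaxQP *satisfies*

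$$\mathbf E[x^TAx]\ \ge\ \frac{1-4/n}{4\log n}\,\mathsf{OPT_{SDP}}.$$

*In particular, its expected value is at least $\Omega(1/\log n)$ times $\mathsf{OPT_{QP}}$.*

Each $g_i$ is a standard Normal variable, and $\mathbf E[gg^T]=X$ because $\mathbf E[rr^T]=I$. For $i\ne j$, Step 4 gives $\mathbf E[x_ix_j\mid r]=f_if_j/T^2$. As $A$ has zero diagonal,

$$\mathbf E[g^TAg]=\mathsf{OPT_{SDP}}\qquad\text{and}\qquad \mathbf E[f^TAf]=T^2\,\mathbf E[x^TAx]. \tag{3}$$

Let $h=g-f$ be the part removed by truncation. Put $\delta=\mathbf E[h_i^2]^{1/2}$, which does not depend on $i$.

**Lemma 1** $\delta^2\le e^{-T^2/2}$.

**Proof:** The standard Normal density satisfies $\varphi(T+s)\le e^{-T^2/2}\varphi(s)$ for $s\ge0$. Since $|h_i|=\max\{|g_i|-T,0\}$,

$$\delta^2=2\int_0^\infty s^2\varphi(T+s)\,ds\ \le\ e^{-T^2/2}\cdot2\int_0^\infty s^2\varphi(s)\,ds=e^{-T^2/2}.\qquad\square$$

The next lemma is the reflection argument.

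**Lemma 2** $T^2\,\mathbf E[x^TAx]\ge(1-2\delta-2n\delta^2)\,\mathsf{OPT_{SDP}}$.

**Proof:** For every $u\in\mathbb R^n$,

$$(u\cdot f)^2=(u\cdot g-u\cdot h)^2\le2(u\cdot g)^2+2\|h\|_2^2\,\|u\|_2^2 .$$

Hence the matrix

$$M=\mathbf E\big[\,2gg^T-ff^T+2\|h\|_2^2\,I\,\big]$$

is positive semidefinite. Its diagonal entries all equal $m=2-\mathbf E[f_1^2]+2n\delta^2$, which is positive because $|f_1|\le|g_1|$. So $M/m$ is feasible for (2). By (3) and $A\bullet I=0$,

$$2\,\mathsf{OPT_{SDP}}-T^2\,\mathbf E[x^TAx]=A\bullet M\le m\,\mathsf{OPT_{SDP}}. \tag{4}$$

Finally, $\mathbf E[f_1^2]\ge\mathbf E[g_1^2-2g_1h_1]\ge1-2\delta$ by Cauchy–Schwarz, so $2-m\ge1-2\delta-2n\delta^2$. $\square$

**Proof of Theorem 1:** For $T=\sqrt{4\log n}$, Lemma 1 gives $\delta\le1/n$, so $2\delta+2n\delta^2\le4/n$. Now apply Lemma 2. $\square$

## 3. Observations

Nothing in this section is needed for Theorem 1.

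### 3.1. Thresholds and precision

If we use $\varphi(T+s)\le\varphi(T)e^{-Ts}$ in Lemma 1 instead, we get $\delta^2\le4\varphi(T)/T^3$.

For $T=\sqrt{4\log n}$ and $n\ge2$, we have $T^3>4.5$ and $4\varphi(T)<1.6/n^2$, so $\delta<0.6/n$. The numerator $1-4/n$ in Theorem 1 can therefore be replaced by $1-1.92/n$, which is positive for every $n\ge2$.

For $T=\sqrt{2\log n}$, the same estimate gives $n\delta^2\to0$, and Lemma 2 yields the factor $(1-o(1))/(2\log n)$. This matches the leading constant in the gap bounds of [7, 8].

Our proof uses the optimality of $X$, but approximate optimality is enough. Suppose that Step 1 returns a feasible $X$ of value at least $(1-\eta)\mathsf{OPT_{SDP}}$. The first term of (4) becomes $2A\bullet X$, so the factor in Lemma 2 drops by at most $2\eta$.

### 3.2. The relationship with MAXCUT

Charikar and Wirth give two applications. The one to correlation clustering uses only the approximation factor of ApproxMaxQP, and so is unaffected. The one to MAXCUT uses their term-by-term estimate, and we now recover it by reflection.

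Let $W=\sum_{i,j}|a_{ij}|$. Since $f=g-h$,

$$\mathbf E\big[2gg^T-ff^T+2hh^T\big]=\mathbf E\big[(g+h)(g+h)^T\big].$$

This matrix is positive semidefinite. Its diagonal entries have a common value, lying between $1$ and $(1+\delta)^2\le1+3\delta$. Also $|\mathbf E[h_ih_j]|\le\delta^2$ by Cauchy–Schwarz. Using this matrix in place of $M$ in the proof of Lemma 2 gives

$$T^2\,\mathbf E[x^TAx]\ge(1-3\delta)\,\mathsf{OPT_{SDP}}-2\delta^2W. \tag{5}$$

Given nonnegative edge weights $w_{ij}$, not all zero, put $a_{ij}=-w_{ij}$ for $i<j$ and $a_{ij}=0$ otherwise. A cut of weight $(1/2+\gamma)W$ is said to have *gain* $\gamma$, and its value in (1) is $2\gamma W$.

**Lemma 3** *If the optimal gain is $\gamma>0$, then* ApproxMaxQP *with $T=\sqrt{4\log(6/\gamma)}$ returns a cut of expected gain at least $\gamma/(8\log(6/\gamma))$.*

**Proof:** Since $\gamma\le1/2$, Lemma 1 gives $\delta\le\gamma/6\le1/12$. The right side of (5) is therefore at least $\frac34\cdot2\gamma W-\gamma^2W/18\ge\gamma W$. Divide by $2WT^2$. $\square$

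## 4. Open problems

Wu and Yang [11, Theorem 5.1] show that the largest ratio $\mathsf{OPT_{SDP}}/\mathsf{OPT_{QP}}$, over nonzero real symmetric $n\times n$ matrices with zero diagonal, is $(1+o(1))\log n$. The bound in Section 3.1 is weaker by a factor of two. We do not know whether an argument as short as that of Section 2, perhaps for a different rounding procedure, can reach the sharp constant.
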